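\documentclass[12pt,twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\sn}{sn}
\newcommand{\cO}{\mathcal{O}}

\title[Testing separation numbers by binary search]{Testing small separation numbers in graphical models by binary search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Devroye, Lugosi and Zwiernik proposed randomized tests that read few entries
of a generic covariance matrix and decide, up to an approximation factor,
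whether the underlying graph has separation number at most $k$. We give a
short proof that such a test exists, and that it can be made deterministic and
exact. On a connected graph with $n$ vertices and maximum degree $\Delta$, our
test makes $\cO(nk\Delta\log n)$ queries. It recovers the matrix one column at
a time by binary search and never has to locate a separator.
\end{abstract}

\maketitle

\section{Introduction}

A Gaussian graphical model describes the conditional independences of a random
vector by a graph $G=(V,E)$ on $V=[n]$. Its covariance matrix $\Sigma$ belongs
to the set $M(G)$ of positive definite matrices with $(\Sigma^{-1})_{ij}=0$ for
all distinct non-adjacent $i,j$. When $n$ is large, one would like to answer
questions about $G$ without reading most of $\Sigma$. In the model of
\citet{LTVZ}, an algorithm asks for exact entries of $\Sigma$ one by one, and
its cost is the number of such queries.

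\subsection*{Property testing:}
The \emph{separation number} $\sn(G)$ is the least $k$ with the following
property. Each $W\subseteq V$ with $|W|\ge k+2$ splits into a set $S$ of at
most $k$ vertices and two non-empty sets, of size at most $\frac23|W|$ each,
that are not joined by an edge. We consider the problem
\[
H_0:\ \sn(G)\le k\qquad\text{against}\qquad H_1:\ \sn(G)>k
\]
for a connected graph $G$ of unknown maximum degree $\Delta$.

The main results of \citet{DLZ} concern two randomized tests for this problem.
Their Theorem~4.8 states that the first test, provided it has a ``good run'',
certifies either $\sn(G)\le 2k$ or $\sn(G)>\frac23k$. Their Theorem~4.15 states
that the second certifies either $\sn(G)\le10k\log(n/k)$ or $\sn(G)>k$. With
probability $1-\epsilon$, the respective query complexities are
\[
\cO(n\log(n)\max\{m,k\Delta\})\qquad\text{and}\qquad
\cO(nk\log^2(n)\max\{m,\Delta\}),
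\]
where $m$ is of order $k\log k+\log(n/\epsilon)$. We know of no other proof of
these results. The later work of \citet{BCLZ} tests properties of a graph that
is known to be a tree.

\subsection*{Computational budget:}
Like the theorems just quoted, ours count queries only. Our test stores the
entries it deduces and searches exhaustively between queries. We make no claim
about its running time or memory.

\subsection*{Main contributions}
A single test meets both sets of guarantees.

\begin{thm}[Simplified version of Theorem~\ref{th:main}]
There is a deterministic algorithm that, for every connected graph $G$ and
generic $\Sigma\in M(G)$, decides whether $\sn(G)\le k$ with
$\cO(nk\Delta\log n)$ queries.
\end{thm}

Suppose that the covariances within a set $U$ are known and that we want their
covariances with a new vertex $v$. At no cost, we can split $U$ into two large
parts $A,B$ such that $\Sigma_{A,B}$ has small rank. A small separator then
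lies between $A$ and $B$, and it cuts $v$ off from one of them. With
$\cO(k\Delta)$ queries we identify such a part and deduce all its covariances
with $v$. We then repeat with the other part.

The argument always refers to the original graph and matrix. It therefore needs
no marginal or conditional models, and no proof that genericity passes to them.
It also does without sampling, {\sc vc} dimension, the search for separators and
components, and the gluing of separators along a recursion tree. The proof of
Theorem~\ref{th:main} uses only Menger's theorem and the rank formula for Schur
complements.

The theorems of \citet{DLZ} are phrased for particular algorithms, and we prove
their guarantees for a different one. Some change is necessary, since the
original algorithms can reject wrongly with positive probability
(Remark~\ref{rem:break}). Their Theorem~4.8 also allows a weaker genericity
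condition, at the price of assuming a good run. Theorem~\ref{th:good} covers
that condition, with a notion of good run adapted to our algorithm.

Several ingredients come from earlier work. Locating vertices one at a time by
binary search is a known method for reconstructing trees and tree-like graphs
from distances; see \citet{Hein} and, closest to our scheme, \citet{BG}.
Reading separators from ranks is the method of \citet{LTVZ}, based on
\citet{STD}. We fill in low-rank blocks by the skeleton formula \citep{GTZ},
and \citet{KS} complete low-rank matrices column by column in a related way.
The transitive relation in Section~\ref{sec:descend} is a matrix form of the
description of minimum cuts by \citet{PQ}. Proposition~\ref{prop:halve} is the
theorem of \citet{DN} with a worse constant, and we include a short proof. The
step that joins these ingredients is Lemma~\ref{lem:descend}, which works even
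when the separator consists of vertices we have not yet seen.

\subsection*{Notation}
The block of $\Sigma$ with rows $A$ and columns $B$ is $\Sigma_{A,B}$, and we
drop braces around singletons. We write $G_B$ for the subgraph induced by $B$,
and $G\setminus S$ for $G_{V\setminus S}$. The edges of the graph $\widehat G$
are the pairs $i\ne j$ with $(\Sigma^{-1})_{ij}\neq0$. Thus
$\Sigma\in M(\widehat G)$ and $\widehat G\subseteq G$. A set $S\subseteq V$
\emph{halves} $U\subseteq V$ if no component of $G\setminus S$ contains more
than half of $U$.

Section~\ref{sec:faith} relates ranks to separators. Section~\ref{sec:tree}
illustrates the method on trees and is not used later. The main theorem is
proved in Section~\ref{sec:sn}, and Section~\ref{sec:good} treats the weaker
genericity condition.

\section{Separations and faithfulness}\label{sec:faith}

\subsection{Separations bound ranks}
A set $S$ \emph{separates} $A$ from $B$ if it meets every path from $A$ to $B$,
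including paths with one vertex. Let $\kappa(A,B)$ be the least size of such a
set. By Menger's theorem, this is the largest number of vertex-disjoint paths
from $A$ to $B$.

A \emph{separation} is a pair $(L,R)$ with $L\cup R=V$ and no edge between
$L\setminus R$ and $R\setminus L$. Its \emph{order} is $|L\cap R|$. Thus
$\kappa(A,B)$ is the least order of a separation with $A\subseteq L$ and
$B\subseteq R$. Every $\Sigma\in M(G)$ satisfies
\begin{equation}\label{eq:rank}
\rk\Sigma_{A,B}\le\kappa(A,B).
\end{equation}
Indeed, take such a separation and put $X=L\setminus R$, $S=L\cap R$ and
$K=\Sigma^{-1}$. Then
$0=(K\Sigma)_{X,R}=K_{X,X}\Sigma_{X,R}+K_{X,S}\Sigma_{S,R}$. As $K_{X,X}$ is
invertible, the rows indexed by $S$ span all rows of $\Sigma_{L,R}$.

\subsection{Faithfulness}
We use the genericity conditions of \citet{DLZ}.

\begin{defn}
A matrix $\Sigma\in M(G)$ is \emph{strongly faithful} to $G$ if \eqref{eq:rank}
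is an equality for all $A,B$. It is \emph{$r$-strongly faithful} if equality
holds whenever $\rk\Sigma_{A,B}\le r$.
\end{defn}

A generic matrix in $M(G)$ is strongly faithful \citep[Theorem~2.15]{STD}.

\begin{lem}\label{lem:graph}
Let $\Sigma$ be $r$-strongly faithful to $G$. If $i$ and $j$ are separated in
$\widehat G$ by a set $S$ of at most $r$ other vertices, then $ij\notin E$. In
particular, strong faithfulness implies $\widehat G=G$.
\end{lem}
\begin{proof}
By \eqref{eq:rank} for $\widehat G$, we have
$\rk\Sigma_{S\cup i,S\cup j}\le|S|$. So at most $|S|$ vertices separate
$S\cup i$ from $S\cup j$ in $G$. These must be the vertices of $S$, whence
$ij\notin E$. For the last claim take $S=V\setminus\{i,j\}$.
\end{proof}

\section{The case of trees}\label{sec:tree}

For trees it suffices that $\Sigma\in M(G)$ be \emph{$1$-faithful}. For
connected $G$, this means that $\Sigma$ has no zero entry and that, for
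$u,v\ne c$,
\begin{equation}\label{eq:one}
\Sigma_{uv}=\Sigma_{uc}\Sigma_{cv}/\Sigma_{cc}
\quad\Longleftrightarrow\quad c\text{ separates }u\text{ from }v.
\end{equation}
The next result gives the guarantees of \citet[Theorem~3.5]{DLZ}. It combines
the search of \citet{BG} with the ordering by correlations used by
\citet{LTVZ}.

\begin{thm}
If $G$ is connected and $\Sigma$ is $1$-faithful to $G$, then
$\cO(n\Delta\log n)$ queries suffice to decide deterministically whether $G$ is
a tree.
\end{thm}
\begin{proof}
Query the diagonal and the first row, and relabel the vertices by decreasing
absolute correlation with vertex $1$. If $G$ is a tree, then by \eqref{eq:one}
each vertex comes after the other vertices on its path to $1$. Every initial
segment then induces a subtree.

Suppose that $\Sigma_{[v-1],[v-1]}$ is known, and set $U=[v-1]$. Using
\eqref{eq:one} and no queries, look for a vertex $c<v$ that halves $U$. If there
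is none, reject. This is correct, because in a tree we could take a centroid of
the subtree $G_{[v-1]}$ with unit weights on $U$. Otherwise query $\Sigma_{cv}$,
and query $\Sigma_{uv}$ for one $u\in U$ from each component of $G\setminus c$
that meets $U$. These at most $\Delta+1$ queries identify the part $U'$ of $U$
in the component of $v$, and \eqref{eq:one} gives $\Sigma_{U\setminus U',v}$.
Replace $U$ by $U'$ and repeat. After at most $1+\log_2n$ rounds, $U$ is empty.

If we never reject, we recover $\Sigma$, and we accept exactly when
$\widehat G$ is a tree. The graph $\widehat G\subseteq G$ is connected, since
$\Sigma$ has no zeros, so it is a tree if $G$ is. Conversely, if $\widehat G$ is
a tree, any two vertices that are non-adjacent in it are separated by a third.
By \eqref{eq:rank} for $\widehat G$ and by \eqref{eq:one}, they are also
separated in $G$, so $G=\widehat G$.
\end{proof}

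\section{Testing the separation number}\label{sec:sn}

In a general graph, a separator need not lie among the vertices already
processed. We therefore replace the vertex $c$ by a partition of small rank.

\subsection{Finding a balanced partition}
A partition of $U$ into $A,B$ is \emph{balanced} if $|A|,|B|\le\frac23|U|$.

\begin{lem}\label{lem:group}
If $|U|\ge2$ and $S$ halves $U$, then $U$ has a balanced partition with
$\rk\Sigma_{A,B}\le|S|$.
\end{lem}
\begin{proof}
Cut $U$ into the singletons of $U\cap S$ and its intersections with the
components of $G\setminus S$. Each piece has size at most $|U|/2$. Put pieces
into $A$, largest first, until $|A|\ge|U|/3$, and let $B=U\setminus A$. This
partition is balanced and $S$ separates its parts, so \eqref{eq:rank} applies.
\end{proof}

The definition of $\sn(G)$ provides separators in $G_U$, whereas we need them in
$G$. The following proof uses a minimal set as in \citet{DN}, together with the
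layers and path counts of \citet{HMM}. For the optimal constant in the related
treewidth bound, see \citet{Chen}.

\begin{prop}\label{prop:halve}
If $k\ge1$ and $\sn(G)\le k$, then every $U\subseteq V$ is halved by a set of at
most $46k$ vertices.
\end{prop}
\begin{proof}
Call a set \emph{heavy} if it contains more than half of $U$. Any two heavy sets
meet. Suppose that $G\setminus S$ has a heavy component $\beta(S)$ whenever
$|S|\le46k$. Among the sets of size at most $w=40k$, choose $W$ to minimize
$|\beta(W)|$. Write $\partial P$ for the set of vertices outside $P$ with a
neighbor in $P$. We claim that
\begin{equation}\label{eq:heavy}
|\partial P|+|W\cap P|\ge w\qquad\text{for every heavy set }P.
\end{equation}
Otherwise $S=\partial P\cup(W\cap P)$ has fewer than $w$ elements. The connected
set $\beta(S)$ meets $P$ and avoids $S$, so it lies in $P\setminus W$ and hence
in $\beta(W)$. Adding a vertex of $\beta(S)$ to $S$ now contradicts the choice
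of $W$. This proves \eqref{eq:heavy}, and $P=V$ gives $|W|=w$.

Set $W_1=W$. Given $W_1,\dots,W_i$, take a largest family of disjoint paths from
$W$ to the complement of $W_1\cup\dots\cup W_i$. Stop each path at its first
vertex in that complement, and let $W_{i+1}$ be the set of these vertices. Let
$\ell$ be the first index with $|W_{\ell+1}|<w$. All the paths lie in
$H=W_1\cup\dots\cup W_{\ell+1}$, and $|H|<2\ell w$. By Menger's theorem, $W$ is
separated from $V\setminus H$ by a set $Z$ consisting of one vertex from each
path of the last family. Since $|Z|<w$, the set $\beta(Z)$ meets $W$ by
\eqref{eq:heavy}. Therefore $\beta(Z)\subseteq H$.

As $\sn(G)\le k$, from any $G_C$ we can delete at most $k$ vertices and leave
components of size at most $\frac23|C|$. (This is trivial if $|C|\le k+1$.)
Start with $C=H$ and $T=\emptyset$ and do this six times. Each time, add the
deleted vertices to $T$ and replace $C$ by the component that contains
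$\beta(Z\cup T)$. At the end $|T|\le6k$, the set $C$ is a component of
$G_H\setminus T$, and $|C|\le(\frac23)^6|H|<8k\ell$. Hence $|W_i\cap C|<8k$ for
some $i\le\ell$.

A path in $H$ that meets $C$ and avoids $T$ stays in $C$. Apply this to the $w$
disjoint paths from $W$ to $W_i$ (single vertices if $i=1$), and then to the
last family. We get
\[
|W\cap C|\le|W_i\cap C|+|T|<14k,\qquad |Z\cap C|\le|W\cap C|+|T|<20k.
\]
The heavy set $P=\beta(Z\cup T)$ lies in $C$, and
$\partial P\subseteq T\cup(Z\cap C)$ because $Z\subseteq H$. Thus
$|\partial P|+|W\cap P|<6k+20k+14k=w$, contrary to \eqref{eq:heavy}.
\end{proof}

\subsection{Descending into one part}\label{sec:descend}
In this subsection $G$ is connected, $A$ and $B$ are disjoint and non-empty,
$r=\rk\Sigma_{A,B}$, and $\Sigma$ is $r$-strongly faithful to $G$. In particular
$r=\kappa(A,B)\ge1$. Choose $I\subseteq A$ and $J\subseteq B$ of size $r$ with
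$\Sigma_{I,J}$ invertible, and form the Schur complement
\begin{equation}\label{eq:schur}
\Gamma=\Sigma-\Sigma_{V,J}(\Sigma_{I,J})^{-1}\Sigma_{I,V}.
\end{equation}
Its rows in $I$ and its columns in $J$ vanish, and
$\rk\Sigma_{I\cup X,J\cup Y}=r+\rk\Gamma_{X,Y}$ for all $X,Y$. In particular,
$\Gamma_{A,B}=0$.

By \eqref{eq:rank}, a separation $(L,R)$ with $I\subseteq L$ and $J\subseteq R$
has order at least $r$. Call it \emph{tight} if its order is $r$. The rank
formula and faithfulness give
\begin{equation}\label{eq:tight}
\Gamma_{X,Y}=0\quad\Longleftrightarrow\quad
X\subseteq L\text{ and }Y\subseteq R\text{ for some tight }(L,R).
\end{equation}
Write $x\to y$ if $\Gamma_{xy}\ne0$. \emph{This relation is transitive.} Indeed,
if $\Gamma_{xz}=0$, take a tight separation with $x\in L$ and $z\in R$. Any
vertex $y$ lies in $R$ or in $L$, so $\Gamma_{xy}=0$ or $\Gamma_{yz}=0$.

\begin{lem}\label{lem:anti}
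If no two distinct $t,t'\in T$ satisfy $t\to t'$, then $|T|\le r(\Delta+1)$.
\end{lem}
\begin{proof}
For any $X$, the two directions of \eqref{eq:tight} give a tight separation
whose left side contains $X$ and whose right side equals
$\{y:\Gamma_{X,y}=0\}$. Let $(L,R)$ be such a separation for $X=T$, and let
$(L_t,R_t)$ be one for $X=T\setminus t$. Then $R\subseteq R_t$, and
$R_t\cap R_{t'}=R$ for $t\ne t'$. So the sets $D_t=R_t\setminus R$ are pairwise
disjoint.

Since $T\subseteq L$, at most $r$ elements of $T$ lie in $R$. Any other
$t\in T$ belongs to $D_t$ by hypothesis, and we claim that an edge joins $D_t$
to $R$. Suppose not. Then $(L_t\cup D_t,R)$ is a separation with $I$ on the left
and $J$ on the right. As $G$ is connected and $R\neq\emptyset$, some $x\in D_t$
has a neighbor outside $D_t$. That neighbor is outside $R_t$, so $x\in L_t$. The
new separation therefore has order $|L_t\cap R|<|L_t\cap R_t|=r$, which is
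impossible.

Every edge leaving $R$ has an end in $L\cap R$, so there are at most $r\Delta$
such edges. Hence $|T\setminus R|\le r\Delta$.
\end{proof}

\begin{lem}\label{lem:descend}
Suppose that $\Sigma_{A\cup B,A\cup B}$ is known, and let $v\notin A\cup B$.
With at most $r(\Delta+3)$ queries we can determine one of $\Sigma_{A,v}$ and
$\Sigma_{B,v}$.
\end{lem}
\begin{proof}
The relation $\to$ is known on $A$. Choose an inclusion-minimal $T\subseteq A$
such that each $a\in A\setminus T$ has $t\to a$ for some $t\in T$. If $t\to t'$
for distinct $t,t'\in T$, transitivity would let us drop $t'$. Thus
$|T|\le r(\Delta+1)$ by Lemma~\ref{lem:anti}. Query $\Sigma_{uv}$ for
$u\in I\cup J\cup T$, and compute $\Gamma_{T,v}$ from \eqref{eq:schur}.

If $\Gamma_{T,v}=0$, then $\Gamma_{A,v}=0$, because $t\to a\to v$ would give
$t\to v$. In this case
\[
\Sigma_{A,v}=\Sigma_{A,J}(\Sigma_{I,J})^{-1}\Sigma_{I,v}.
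\]
Otherwise $t\to v$ for some $t\in T$. Then $\Gamma_{v,B}=0$, because
$t\to v\to b$ with $b\in B$ would contradict $\Gamma_{A,B}=0$. In this case
\[
\Sigma_{v,B}=\Sigma_{v,J}(\Sigma_{I,J})^{-1}\Sigma_{I,B}.
\]
In both cases the right-hand side is known.
\end{proof}

\subsection{The test}
Algorithm~\ref{alg:test} applies this step repeatedly to each column. It does
not need to know $\Delta$.

\begin{algorithm}
\caption{${\tt TestByColumns}(\Sigma,k)$}\label{alg:test}
\For{$v=1,\dots,n$}{
  $U:=[v-1]$\;
  \While{$|U|\ge2$}{
    choose a balanced partition $A,B$ of $U$ minimizing $r=\rk\Sigma_{A,B}$\;
    \If{$r>46k$}{reject and stop\;}
    determine $\Sigma_{A,v}$ or $\Sigma_{B,v}$ by Lemma~\ref{lem:descend}\;
    replace $U$ by the other part\;
  }
  query $\Sigma_{uv}$ for $u\in U\cup\{v\}$\;
}
invert $\Sigma$; accept if $\sn(\widehat G)\le k$ and reject otherwise\;
\end{algorithm}

\begin{thm}\label{th:main}
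Let $G$ be connected with maximum degree $\Delta$, let $\Sigma$ be strongly
faithful to $G$, and let $k\ge1$. Then Algorithm~\ref{alg:test} accepts if and
only if $\sn(G)\le k$. The number of queries it makes is at most
\[
n\bigl(46k(\Delta+3)\log_{3/2}n+2\bigr).
\]
\end{thm}
\begin{proof}
\textbf{Query complexity:} Each completed pass of the inner loop costs at most
$46k(\Delta+3)$ queries. It leaves $U$ non-empty and multiplies its size by at
most $\frac23$. For each $v$ there are thus at most $\log_{3/2}n$ such passes,
followed by at most two more queries.

\textbf{Correctness:} By induction and Lemma~\ref{lem:descend}, the block
$\Sigma_{[v-1],[v-1]}$ is known exactly when step $v$ begins. If the algorithm
stops because $r>46k$, then $\sn(G)>k$ by Lemma~\ref{lem:group} and
Proposition~\ref{prop:halve}. Otherwise it recovers $\Sigma$, and
$\widehat G=G$ by Lemma~\ref{lem:graph}.
\end{proof}

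\section{Weaker faithfulness}\label{sec:good}

We finish with the setting of \citet[Theorem~4.8]{DLZ}, where $\Sigma$ is only
$k$-strongly faithful and a run may be inconclusive. Here we use a standard fact
about treewidth \citep{RS}: if $\tw(G)<s$, then every vertex set is halved by at
most $s$ vertices, and $\sn(G)\le s$.

\begin{defn}
A run of Algorithm~\ref{alg:test} is \emph{good} if it applies
Lemma~\ref{lem:descend} only with $r\le k$ and, in case it accepts,
$\tw(\widehat G)<k$.
\end{defn}

This is not the same event as a good run of the original algorithm. Like that
event, it can be checked without further queries.

\begin{thm}\label{th:good}
Let $G$ be connected and let $\Sigma$ be $k$-strongly faithful to $G$. On a good
run, both conclusions of Theorem~\ref{th:main} hold. If $\tw(G)<k$, the run is
good.
\end{thm}
\begin{proof}
Lemma~\ref{lem:descend} needs only $r$-strong faithfulness, so on a good run the
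previous proof applies, except for the equality $\widehat G=G$. A final
rejection is still correct, since $\widehat G\subseteq G$. On acceptance,
$\widehat G$ has a tree decomposition with bags of size at most $k$. Two
vertices that share no bag are separated in $\widehat G$ by at most $k$ others,
so they are non-adjacent in $G$ by Lemma~\ref{lem:graph}. Hence $\tw(G)<k$, and
$\sn(G)\le k$.

If $\tw(G)<k$, then $\tw(\widehat G)<k$, and Lemma~\ref{lem:group} gives
$r\le k$ throughout.
\end{proof}

Under this weaker hypothesis, no test can always certify $\sn(G)\le2k$ or
$\sn(G)>\frac23k$, even if it reads all of $\Sigma$. Here is an example with
$k=9$.

\begin{prop}\label{prop:example}
There are connected graphs $G\subseteq G'$ on the same vertex set, with
$\sn(G)\le6$ and $\sn(G')>18$, such that every matrix strongly faithful to $G$
is $9$-strongly faithful to $G'$.
\end{prop}
\begin{proof}
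Let $N\ge30$, and join $i,j\in[N]$ when $0<|i-j|\le5$. For $i=1,\dots,5$, add a
path $Q_i$ of $3N$ new vertices, with one end adjacent to $i$ and the other to
$N+1-i$. This is $G$. To obtain $G'$, turn $U=\{6,\dots,N-5\}$ into a clique.
Since $|U|\ge20$, we have $\sn(G')>18$.

To see that $\sn(G)\le6$, let $|W|\ge8$. If $W$ contains no whole $Q_i$, then
$\tw(G_W)\le5$ and $W$ has the required partition. Otherwise at least
$\frac34|W|$ vertices of $W$ lie on the paths. List them in order along
$Q_1,\dots,Q_5$ and delete a median $q$. The two halves are not adjacent, and
each has between $|W|/3$ and $|W|/2$ elements. Together they send at most ten
edges to $[N]$. So one of them is cut off from the rest of $W$ by $q$ and at
most five further vertices.

Now let $|S|\le9$, and let $u<u'$ belong to $U\setminus S$. If at most four
vertices of $S$ lie between $u$ and $u'$, steps of length at most five lead from
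$u$ to $u'$ in $G\setminus S$. If not, at most four vertices of $S$ lie
elsewhere. Then $\{1,\dots,u\}\setminus S$ and $\{u',\dots,N\}\setminus S$ are
each connected, and some $Q_i$ joins them while avoiding $S$. Either way,
$U\setminus S$ lies in one component of $G\setminus S$. So $G$ and $G'$ have the
same separations of order at most $9$. As $M(G)\subseteq M(G')$, the claim
follows.
\end{proof}

\begin{rem}\label{rem:break}
Algorithms~5 and~7 of \citet{DLZ} begin by sampling $m$ vertices. They reject if
every balanced partition of the sample has rank above $k$. Take $k=9$, the graph
$G$ above with $N$ large, and a strongly faithful $\Sigma$. With positive
probability, the sample consists of $m\ge30$ distinct vertices of $U$. Both
parts of a balanced partition then have at least ten elements, so nine vertices
cannot separate them. Both algorithms reject at once, before a run can fail to
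be good, although $\sn(G)\le\frac23k$. The cause is that ranks measure
separation in $G$ and not in the subgraph induced by the sample.
Proposition~\ref{prop:halve} and the threshold $46k$ account for this
difference.
\end{rem}

\end{document}
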